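# Beyond Majority Vote: A Theoretical Framework for Optimal Black-Box Defenses Against Adversarial Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Many classifiers tolerate random noise and still fail on adversarial examples. Randomized smoothing converts the first kind of robustness into the second by a majority vote. This paper determines the best conversion that any decision rule can achieve. On any finite pseudometric space and for any noise, robustness at radius $r$ is achievable if and only if the classifier's error under noise is below a threshold $\tau$. This threshold is the error of the best test between two inputs that an attacker can make equal. At any fixed fraction of the threshold, a tournament succeeds with $O(\tau^{-1}\log M)$ queries for a fixed label set, where $M$ is the size of an attack ball. This bound is tight.

We then prove that every certified black-box defense, however adaptive, can be replaced by one of this form, with no loss of radius and a constant factor more certification queries. The base classifier only has to be stable on a ball that is $2r$ wider. Majority vote lacks this property: for token substitutions it can need superpolynomially more queries, whatever the noise. For all norms and for edit distance we also give polynomial-time rules.

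## 1 Introduction

Deep neural networks are accurate on many tasks, yet small deliberate changes to an input can alter their predictions (Szegedy et al., 2013). Wang, Gao and Qi (2016) proposed to measure such changes in the pseudometric of the task's oracle, and asked for necessary and sufficient conditions for robustness. Their experiments also show that networks survive random perturbations far better than adversarial ones.

Randomized smoothing exploits this contrast (Lecuyer et al., 2019; Cohen et al., 2019). It classifies noisy copies of the input and returns the most frequent label. Later work has optimized the noise and derived tight certificates for this vote. That leaves several questions:

- How much adversarial robustness does accuracy under a given noise imply, if any decision rule is allowed?
- How many evaluations of the classifier does it take to obtain that robustness?
- Can an entirely different black-box defense do better?
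- Does majority vote lose anything?

Our contributions are as follows.

- Section 4 gives the exact threshold for every noise, with matching query bounds (Theorems 4.1 and 4.3). It then shows that the resulting defense is optimal among all certified black-box defenses (Theorem 4.4).
- Section 5 finds the optimal certificate for deletion and masking noise, which exceeds the majority-vote certificate by an unbounded factor. It also shows that no choice of noise repairs majority vote.
- Section 6 gives polynomial-time rules for every norm and for edit distance.

Table 1 collects the notation.

Table 1: Main notations.

| Symbol | Meaning |
|---|---|
| $X,\ Y$ | Input space; finite label set containing $0$ and $1$ |
| $f_2,\ d$ | The oracle and its pseudometric on $X$ |
| $h,\ f_1$ | The base classifier; the defended classifier |
| $B(x,r),\ M$ | Closed ball; largest size of a ball of radius $r$ |
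| $\mu_x$ | Distribution of a noisy copy of $x$ |
| $\omega,\ \tau$ | Overlap and confusion (Definition 2.1) |
| $r,\ R,\ Q$ | Attack radius; stability radius; certification queries |

## 2 Define Certified Defenses

The space $X$ is finite, as it is for digital images and for texts of bounded length, except where we explicitly take $X=\mathbb R^n$. Algorithms access $h$ only by querying it. As in Cohen et al. (2019), $h$ may be randomized, in which case every query returns an independent draw.

### 2.1 Previous Formulations

Wang et al. (2016) call a classifier *strong-robust* if, with high probability, it agrees on pairs that the oracle finds close and labels alike. Their criterion compares two topologies under a continuity assumption. It supplies neither a radius nor a way to check one.

Smoothing supplies both. A *noise* is any family $\mu=(\mu_x)_{x\in X}$ of distributions on $X$. It has *reach* $R$ if each $\mu_x$ is supported in $B(x,R)$. The *noise error* is
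$$\operatorname{err}(x,y)=\Pr_{z\sim\mu_x}[h(z)\ne y].$$
Majority vote labels $x'$ by the most likely value of $h(z)$ for $z\sim\mu_{x'}$. A smoothing certificate turns a bound on $\operatorname{err}(x,y)$ into a radius on which the vote equals $y$.

### 2.2 Measuring What the Noise Hides

Call $a,b\in X$ *confusable* if $B(a,r)\cap B(b,r)\neq\emptyset$.

**Definition 2.1.** *The **overlap** and **confusion** of $a$ and $b$ are*
$$\omega(a,b)=\sum_z\min\{\mu_a(z),\mu_b(z)\},\qquad 
\tau(a,b)=\min_{\phi:X\to[0,1]}\max\{\mathbb E_{\mu_a}\phi,\ \mathbb E_{\mu_b}(1-\phi)\}.$$
*Let $\tau_r(\mu)$ be the minimum of $\tau(a,b)$ over confusable pairs.*

Thus $\tau(a,b)$ is the minimax error of telling $a$ from $b$ using one noisy copy. The overlap is the minimum of the sum of the same two errors, and an indicator function attains that minimum. Hence $\omega/2\le\tau\le\omega$.

### 2.3 Revised Formulation

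We keep the form of the smoothing guarantee and leave the decision rule free.

**Definition 2.2.** *A randomized query algorithm $f_1$ is **$(r,\beta)$-strong-robust** for $\mu$ if, for all $h,x,y$,*
$$\operatorname{err}(x,y)\le\beta\ \Longrightarrow\ \Pr[f_1(x')=y]\ge\tfrac23\quad\text{for every }x'\in B(x,r).$$

The next definition does not mention noise at all.

**Definition 2.3.** *A **$Q$-query $(r,R)$-defense** is a pair $(\mathrm{Cert},f_1)$ of randomized, adaptive query algorithms. The certifier $\mathrm{Cert}$ makes at most $Q\ge1$ queries, and $f_1$ is unrestricted. For all deterministic $h$ and all $x,y$:*

- *Completeness: if $h\equiv y$ on $B(x,R)$, then $\mathrm{Cert}(x,y)$ accepts with probability at least $2/3$.*
- *Soundness: if $\mathrm{Cert}(x,y)$ accepts with probability greater than $1/3$, then $\Pr[f_1(x')=y]\ge2/3$ for every $x'\in B(x,r)$.*

Completeness asks for a certificate only where $h$ is perfectly stable. The definition therefore covers input-dependent noise, several noises at once, masking schemes and adaptive searches.

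## 3 Background: Certified Robustness

### 3.1 Background: Previous Certificates

Tight certificates for majority vote are known for Gaussian noise (Cohen et al., 2019), for discrete noise (Lee et al., 2019) and for wide classes of other noises (Dvijotham et al., 2020; Yang et al., 2020). Levine and Feizi (2020) introduced masking against sparse attacks. Huang et al. (2023) introduced deletion against edit-distance attacks. Yang et al. also prove dimension barriers for smoothing. Mohapatra et al. (2020) and Ettedgui et al. (2022) collect more information about $h$ to certify the same vote more accurately. In this line of work, tightness is relative to majority vote.

Two studies are closest to ours.

- Tramèr (2022) turns a robust detector into a classifier with half the radius by minimum-distance decoding, which searches the whole attack ball. The bare existence of a rule in Theorem 4.1 is an instance of that idea. Our contribution is to reach the exact threshold with a number of queries logarithmic in the size of the ball.
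- PatchCleanser (Xiang et al., 2022) defeats patch attacks by applying masks in pairs. Our rule in Section 6.1 is a randomized additive analogue, which we prove optimal for every norm.

### 3.2 Background: Related Work in a Wider Context

Recent work settles the sample complexity of robustly learning VC classes (Montasser, 2026; Hanneke and Shaeiri, 2026) and gives robust learners for Gaussian data (Lange et al., 2026). Those results concern training, while ours concern a given classifier.

Our proofs borrow several ideas. Selection by pairwise tests is classical (Devroye and Lugosi, 2001). The tournament adapts the sampled multiplicative weights method of Grigoriadis and Khachiyan (1995). That intersecting certificates yield a decision procedure goes back to Blum and Impagliazzo (1987), and randomized certificates were studied by Aaronson (2008). The averaging over translations in Section 8.6 is the standard Følner argument.

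## 4 Characterize Strong-Robustness

### 4.1 Noise Error Below the Confusion Is Sufficient and Necessary

**Theorem 4.1.** *Let $\mu$ be any noise, $\tau=\tau_r(\mu)$ and $\beta\ge0$. An $(r,\beta)$-strong-robust classifier exists if and only if $\beta<\tau$. If $\tau>0$ and $\beta\le(1-\gamma)\tau$ with $0<\gamma\le1$, there is one that makes at most*
$$N=\left\lceil \frac{192\,\ln(M|Y|)}{\gamma^3\,\tau}\right\rceil\ \text{ queries.}$$

*Proof.* See Section 8.1. □

Given $x'$, the classifier runs a tournament among all hypotheses of the form "the clean input was $a$ and its label is $u$". Two hypotheses with different labels are compared on the part of the noise they share. The key fact is that one query, drawn from the noise of a single hypothesis, gives a bounded unbiased estimate of its result against every rival at once.

The tolerance may also vary, for example with the size of the attack. Fix numbers $\beta(x,x')\in[0,1]$ for $d(x,x')\le r$. Say that $f_1$ *meets this profile* if $\operatorname{err}(x,y)\le\beta(x,x')$ always implies $\Pr[f_1(x')=y]\ge2/3$. Put
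$$\Delta=\min_{x'}\ \min_{a,b\in B(x',r)}\ \min_{\phi}\ \max\{\mathbb E_{\mu_a}\phi-\beta(a,x'),\ \mathbb E_{\mu_b}(1-\phi)-\beta(b,x')\}.$$

**Theorem 4.2.** *A profile can be met if and only if $\Delta>0$. In that case $\lceil48\Delta^{-2}\ln(M|Y|)\rceil$ queries suffice.*

*Proof.* See Section 8.1. □

### 4.2 The Cost Cannot Be Lowered in General

The tournament makes few queries, but it stores $M|Y|$ weights. For general noise, the query bound is optimal and polynomial time is out of reach.

**Theorem 4.3.** *Let $Y=\{0,1\}$.*

*(a) For all sufficiently large $M$ and all $\theta\in[M^{-1/4},1/4]$, there are a space with ball size $M$ and a noise with $\tau=\tau_r(\mu)\ge\theta/8$ for which every $(r,0)$-strong-robust classifier needs at least $\ln M/(4\theta)\ge\ln M/(32\tau)$ queries.*

*(b) If one-way permutations exist, there is a polynomial-time samplable noise with $\tau_r(\mu)\ge1/4$ for which no $(r,0)$-strong-robust classifier runs in polynomial time.*

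*Proof.* See Section 8.2. □

### 4.3 Every Certified Defense Can Be Replaced by Smoothing

**Theorem 4.4.** *Let $(X,d)$ be any finite pseudometric space.*

*(a) If a $Q$-query $(r,R)$-defense exists, then some noise of reach $R+2r$ has overlap at least $1/(6Q)$ on all confusable pairs. In particular $\tau_r(\mu)\ge1/(12Q)$. If the certifier only queries inside $B(x,R)$, the reach is $R$.*

*(b) A noise of reach $R$ with $\tau=\tau_r(\mu)>0$ gives an $(r,R)$-defense. Its certifier checks that $\lceil3/\tau\rceil$ independent noisy copies all have label $y$. Its classifier makes $O(\tau^{-1}\ln(M|Y|))$ queries.*

*Hence every $Q$-query $(r,R)$-defense can be replaced by an $(r,R+2r)$-defense that certifies with $36Q$ independent samples and predicts with $O(Q\ln(M|Y|))$ queries.*

*Proof.* See Section 8.3. □

Adaptivity thus gives a certifier almost no advantage. Also, whenever certification takes few queries, so does prediction, even if the original $f_1$ read all of $h$.

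## 5 Towards Understanding the Decision Rule

### 5.1 Robustness and Accuracy under Noise

**Corollary 5.1.** *Let $h$ be deterministic, $\tau=\tau_r(\mu)>0$ and $0<\delta<1/2$. There is a classifier $f_1$ making $O(\tau^{-1}\ln(M|Y|)\ln(|X|/\delta))$ queries such that, with probability at least $1-\delta$ over its seed, for every distribution of $x$,*
$$\Pr_x\big[\exists x'\in B(x,r):f_1(x')\ne f_2(x)\big]\le\frac2\tau\ \mathbb E_x\operatorname{err}(x,f_2(x)).$$

*Proof.* See Section 8.4. □

The guarantee holds even against an attacker who knows the seed.

### 5.2 Majority Vote Wastes Radius

For Gaussian noise of standard deviation $\sigma$ on $\mathbb R^n$, two inputs at distance $2r$ have confusion $\Phi(-r/\sigma)$, where $\Phi$ is the normal distribution function. The necessity half of Theorem 4.1 holds verbatim there, so no rule improves the radius $\sigma\Phi^{-1}(1-\beta)$ of Cohen et al. Other standard noises behave differently.

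Consider strings of length at most $n$ under edit distance, with each symbol deleted independently with probability $p\in(0,1)$. Alternatively, consider strings of length $n$ under Hamming distance, with each symbol independently replaced by a mask symbol with probability $p$. Assume $n\ge2r\ge2$ with $r$ an integer, and at least two ordinary symbols.

**Corollary 5.2.** *For deletion or masking noise, an $(r,\beta)$-strong-robust classifier exists if and only if*
$$p^r>\sqrt{2\beta}.$$
*Majority vote is $(r,\beta)$-strong-robust if $p^r>\frac12+\beta$, and is not if $p^r<\frac12+\beta$.*

*Proof.* See Section 8.4. □

The majority-vote condition is the certificate of Huang et al. (2023). Since $\sqrt{2\beta}<\frac12+\beta$ for all $\beta<\frac12$, the optimal condition is always weaker. The ratio of the radii grows like $\frac12\log_2(1/\beta)$.

Table 2: Certified edit distance at $p=0.99$, for the same base classifier and the same noise.

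| Noise error $\beta$ | Majority vote | Optimal rule |
|---|---|---|
| $10^{-1}$ | 50 | 80 |
| $10^{-2}$ | 66 | 194 |
| $10^{-4}$ | 68 | 423 |

### 5.3 No Choice of Noise Repairs Majority Vote

**Theorem 5.3.** *Let $X=\{1,\dots,q\}^n$ with Hamming distance, and let $R=(1-\kappa)n$ and $r$ be integers. Assume $22/q\le\kappa\le1/4$ and $16/\kappa\le r\le\kappa n/4$.*

*(a) The least $Q$ for which a $Q$-query $(r,R)$-defense exists satisfies*
$$e^{\kappa r/4}/12\le Q\le\lceil6e^{8\kappa r}\rceil.$$

*(b) If $f_1$ is the majority vote for any noise of reach $R$, then every certifier needs*
$$Q\ge\tfrac16(\kappa q/22)^{\kappa r/8}.$$

*Proof.* See Section 8.5. □

Take $\kappa=1/4$, $q=n$ and $r=\lceil\ln n\rceil$. Our defense certifies and predicts with $n^{O(1)}$ queries. Certifying any such majority vote takes $n^{\Omega(\log n)}$ queries.

## 6 Towards Efficient Solutions

By Theorem 4.3(b), a fast rule must use structure in the noise. The common threat models have enough structure.

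### 6.1 A Row–Column Rule Is Optimal for Every Norm

Let $X=\mathbb R^n$ with any norm, and let base classifiers be Borel. For each fixed input, an algorithm is assumed measurable in its seed and its query answers.

Given a distribution $\nu$, the *row–column rule* draws $\xi_1,\dots,\xi_N,\zeta_1,\dots,\zeta_N$ independently from $\nu$ and forms the table
$$\big(h(x'+\xi_i+\zeta_j)\big)_{i,j\le N}.$$
It returns the label of a constant row, or an arbitrary label if there is none.

**Theorem 6.1.** *Suppose a $Q$-query $(r,R)$-defense exists. Then there is a distribution $\nu$ on $B(0,R/2+r)$ for which the row–column rule with $N=18Q$ is $(r,1/(1296Q^2))$-strong-robust for the additive noise $x+\xi+\zeta$. Together with a unanimity test, it forms an $(r,R+2r)$-defense in which both algorithms make $O(Q^2)$ non-adaptive queries.*

*Proof.* See Section 8.6. □

The query bound is independent of the dimension, the norm and $|Y|$. Given a sampler for $\nu$, the running time is polynomial. Rescaling to the original $R$ gives radius $r/(1+2r/R)$, which is $(1-o(1))r$ when $r\ll R$.

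### 6.2 A Polynomial-Time Rule for Deletion and Masking

**Theorem 6.2.** *In the setting of Corollary 5.2, let $0<\epsilon\le1$ and let $t\ge r\ln(1/p)$ be a positive integer. If $\beta\le e^{-(2+\epsilon)t}/18$, there is an $(r,\beta)$-strong-robust classifier running in time $e^{O(t/\epsilon^3)}\operatorname{poly}(n)$.*

*Proof.* See Section 8.7. □

For fixed $p$ and $\epsilon$ and small $\beta$, this gives a $1-\epsilon$ fraction of the optimal radius in time polynomial in $n$ and $1/\beta$.

## 7 Conclusion

One quantity, the confusion of the noise, decides how much adversarial robustness follows from accuracy under that noise. Maximized over noises, it also decides the cost of any certified black-box defense, up to a constant factor and an additive $2r$ in the stability radius. Reaching these limits can require a rule other than majority vote.

The results have limits. They do not enlarge Gaussian certificates, and they say nothing about defenses that read a network's weights. The noise in Theorem 6.1 comes from a compactness argument. The polynomial in Theorem 6.2 has a large degree, and we have run no experiments. Finding a practical rule near the threshold $p^r=\sqrt{2\beta}$ is the natural next step.

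## 8 Appendix: Proofs for Theorems and Corollaries

For a measure $o$ on $X$, write $o(h\ne u)=\sum_z o(z)\Pr[h(z)\ne u]$.

### 8.1 Proofs of Theorems 4.1 and 4.2

**Necessity in Theorem 4.1.** Suppose $\beta\ge\tau$. Take a confusable pair $a,b$ and a test $\phi$ attaining $\tau$. Let $h(z)$ be $1$ with probability $\phi(z)$ and $0$ otherwise. Then $\operatorname{err}(a,0)\le\beta$ and $\operatorname{err}(b,1)\le\beta$. A point of $B(a,r)\cap B(b,r)$ would have to receive each of two labels with probability at least $2/3$, which is impossible.

**Shared parts of the noise.** Fix the input $x'$. Any $a,b\in B(x',r)$ are confusable. Define the concave function
$$\Psi(\lambda)=\min_\phi\big[\lambda\mathbb E_{\mu_a}\phi+(1-\lambda)\mathbb E_{\mu_b}(1-\phi)\big]=\sum_z\min\{\lambda\mu_a(z),(1-\lambda)\mu_b(z)\}.$$
By the minimax theorem, $\Psi(\lambda^*)\ge\tau$ for some $\lambda^*\in[0,1]$. Take $\lambda^*=1/2$ when $a=b$. Also $\Psi(1/2)=\omega(a,b)/2\ge\tau/2$. Concavity gives
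$$\Psi\big((1-\gamma)\lambda^*+\gamma/2\big)\ge s:=(1-\gamma/2)\tau.$$
Make this choice once for each unordered pair, and scale the pointwise minimum down to mass $s$. We obtain numbers $\lambda_{ab}=1-\lambda_{ba}\ge\gamma/2$ and measures $o_{ab}=o_{ba}$ of mass $s$ with
$$o_{ab}\le\lambda_{ab}\,\mu_a,\qquad o_{ab}\le\lambda_{ba}\,\mu_b.$$

**The tournament.** Give weight $1$ to each $(a,u)\in B(x',r)\times Y$, and put $\eta=\gamma/8$. Repeat the following $N$ times.

1. Draw $(b,v)$ with probability proportional to its weight.
2. Draw $z\sim\mu_b$ and query $c=h(z)$.
3. Multiply the weight of each $(a,u)$ by $1+\eta g(a,u)$. Here $g(a,u)=0$ if $u=v$, and otherwise
$$g(a,u)=\frac{o_{ab}(z)}{\mu_b(z)}\big(\lambda_{ab}\mathbf 1[c\ne v]-\lambda_{ba}\mathbf 1[c\ne u]\big)\in[-1,1].$$

Output the label $v$ drawn in a uniformly random round.

**The total weight is a martingale.** Given $(b,v)$, the mean of $g(a,u)$ is zero if $u=v$. Otherwise it is
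$$G\big((a,u),(b,v)\big)=\lambda_{ab}\,o_{ab}(h\ne v)-\lambda_{ba}\,o_{ab}(h\ne u).$$
The matrix $G$, with zeros for equal labels, is antisymmetric. If the current weights are $w_i$ with sum $W$, the expected change of $W$ is therefore $(\eta/W)\sum_{i,j}w_iw_jG(i,j)=0$. So the final total weight has mean at most $M|Y|$.

**The true hypothesis gains weight.** Let $x\in B(x',r)$ and $\operatorname{err}(x,y)\le\beta$. Condition on the past and on a draw $(b,v)$ with $v\ne y$. Write $\lambda=\lambda_{xb}$ and $e=o_{xb}(h\neq y)$. Then $e\le\lambda\beta$ and $o_{xb}(h\ne v)\ge s-e$. For $g=g(x,y)$ this gives
$$\mathbb Eg\ge\lambda(s-e)-(1-\lambda)e=\lambda s-e\ge\lambda\gamma\tau/2.$$
The bracket in the definition of $g$ equals $\lambda$ when $c=y$, and has absolute value at most $1$ otherwise. Since $o_{xb}/\mu_b\le1$,
$$\mathbb Eg^2\le\lambda^2s+e\le2\lambda\tau.$$
Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,
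$$\mathbb E\ln(1+\eta g)\ge\lambda\gamma^2\tau/16-\lambda\gamma^2\tau/32\ge\gamma^3\tau/64.$$
Rounds with $v=y$ leave the weight of $(x,y)$ unchanged. Let $F$ count the other rounds. By Jensen's inequality,
$$\frac{\gamma^3\tau}{64}\,\mathbb EF\le\mathbb E\ln w_{\rm final}(x,y)\le\ln(M|Y|).$$
The error probability is $\mathbb EF/N\le1/3$. This proves Theorem 4.1. □

**Proof of Theorem 4.2.** If $\Delta\le0$, the minimizing test gives the same contradiction as above. Suppose $\Delta>0$, fix $x'$, and write $\beta_a=\beta(a,x')$. The minimax theorem gives $\lambda_{ab}=1-\lambda_{ba}$ such that $o_{ab}=\min\{\lambda_{ab}\mu_a,\lambda_{ba}\mu_b\}$ has mass
$$s_{ab}\ge\lambda_{ab}\beta_a+\lambda_{ba}\beta_b+\Delta.$$
Run the tournament with $\eta=\Delta/4$ and, for $u\ne v$,
$$g(a,u)=\frac12\Big[\frac{o_{ab}(z)}{\mu_b(z)}\big(\mathbf 1[c\ne v]-\mathbf 1[c\ne u]\big)+\lambda_{ab}\beta_a-\lambda_{ba}\beta_b\Big]\in[-1,1].$$
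The means are again antisymmetric. If $\operatorname{err}(x,y)\le\beta_x$ and $v\ne y$, then $o_{xb}(h\ne y)\le\lambda_{xb}\beta_x$. Hence
$$2\,\mathbb Eg(x,y)\ge s_{xb}-\lambda_{xb}\beta_x-\lambda_{bx}\beta_b\ge\Delta.$$
The expected logarithmic gain in such a round is at least $\eta\Delta/2-\eta^2=\Delta^2/16$. Conclude as before. □

### 8.2 Proof of Theorem 4.3

In both parts, $X$ is the disjoint union of a set $I$ of size $M$ and a set $\Omega$. Distinct points of $I$ are at distance $r>0$, and all other distinct pairs are at distance $3r$. The noise at $z\in\Omega$ is the point mass at $z$. The noise at $i\in I$ is uniform on a set $A_i\subset\Omega$.

**(a)** Let $m=|\Omega|=\lceil40\theta^{-2}\ln M\rceil$. Put each point into each $A_i$ independently with probability $\theta$. By Chernoff bounds, each of the events $|A_i|>2\theta m$ and $|A_i\cap A_j|<\theta^2m/2$ has probability at most $M^{-5}$. If none occurs, all overlaps within $I$ are at least $\theta/4$, so $\tau_r(\mu)\ge\theta/8$.

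Choose $y\in\{0,1\}$ and $i\in I$ uniformly. Define a deterministic $h$ by setting $h=0$ on $I$ and $h=y$ on $A_i$. At each remaining point, independently set $h=y$ with probability $(1/2-\theta)/(1-\theta)$ and $h=1-y$ otherwise. Since $\operatorname{err}(i,y)=0$, a strong-robust classifier run at a fixed point of $I$ must find $y$ with probability at least $2/3$.

Let $t=\lfloor\ln M/(4\theta)\rfloor\le m$. Fix $y$, a set $S\subset\Omega$ of size $t$ and a pattern $\sigma\in\{0,1\}^S$. Put
$$L_i=2^t\Pr[h|_S=\sigma\mid y,i].$$
As functions of the random sets, the $L_i$ are independent and nonnegative. Each is a product of $t$ independent factors of mean $1$ and variance $\theta/(1-\theta)\le2\theta$. Thus $\mathbb EL_i=1$ and $\mathbb EL_i^2\le e^{2\theta t}\le\sqrt M$.

The Chernoff method with $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives
$$\Pr\Big[\tfrac1M\textstyle\sum_iL_i<\tfrac34\Big]\le e^{-\sqrt M/32}.$$
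There are at most $2(2m)^t=\exp(O(M^{1/4}\ln^2M))$ triples $(y,S,\sigma)$. For large $M$, we can therefore fix sets that satisfy the overlap bound and under which every pattern on every $S$ has probability at least $\frac342^{-t}$ given either label.

Consider a deterministic decision tree of depth at most $t$. Queries in $I$ are uninformative, so we may assume that it makes exactly $t$ distinct queries in $\Omega$. Each of its $2^t$ leaves is wrong for at least one label. Its error is at least $\frac12\cdot\frac34>\frac13$. Averaging over seeds extends this to randomized algorithms, so more than $t$ queries are needed.

**(b)** By Goldreich and Levin (1989), there is a one-way permutation $\pi$ of $I=\mathbb F_2^n$ with a hard-core bit $b$. This means that $b(i)$ is easy to compute from $i$, but no polynomial-time algorithm predicts it from $\pi(i)$, for uniform $i$, with non-negligible advantage. Let $\Omega=\mathbb F_2^{n+1}$ and
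$$A_i=\{z:\langle(1,\pi(i)),z\rangle=b(i)\}.$$
Distinct sets have linearly independent normals. Their overlap is $1/2$, so $\tau_r(\mu)\ge1/4$.

Given $\pi(i)$, one can evaluate $h(z)=\langle(1,\pi(i)),z\rangle$, extended by $0$ on $I$. It satisfies $\operatorname{err}(i,b(i))=0$. A polynomial-time strong-robust classifier, run at a fixed point of $I$, would predict $b(i)$ with probability at least $2/3$. □

### 8.3 Proof of Theorem 4.4

**(a)** Define two measures, each of mass at most $Q$:

- $\alpha_x(A)$ is the expected number of queries in $A\cap B(x,R+2r)$ made by $\mathrm{Cert}(x,0)$ on the classifier $h\equiv0$.
- $\alpha'_x(A)$ is the expected number of queries in $A\cap B(x,R)$ made by $\mathrm{Cert}(x,1)$ on the classifier $\mathbf 1_{B(x,R)}$.

By completeness, both reference runs accept with probability at least $2/3$.

Let $a,b$ be confusable, so that $B(b,R)\subset B(a,R+2r)$. For any set $A$, consider $h=\mathbf 1_{A\cap B(b,R)}$. With the same seed, $\mathrm{Cert}(a,0)$ behaves on $h$ as in its reference run unless that run queries $A\cap B(b,R)$. It therefore accepts with probability at least $2/3-\alpha_a(A)$. Likewise, $\mathrm{Cert}(b,1)$ accepts with probability at least $2/3-\alpha'_b(A^c)$.

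By soundness at a point of $B(a,r)\cap B(b,r)$, these two acceptance probabilities cannot both exceed $1/3$. Hence
$$\alpha_a(A)+\alpha'_b(A^c)\ge1/3\quad\text{for every }A.$$
Let $\mu_x=(\alpha_x+\alpha'_x)/(2Q)$, with any missing mass placed at $x$. This noise has the stated reach. It satisfies $\mu_a(A)+\mu_b(A^c)\ge1/(6Q)$ for every $A$, which is the overlap bound. The argument applies unchanged on $\mathbb R^n$ with Borel sets.

**(b)** Use Theorem 4.1 with $\gamma=1/2$ and $\beta=\tau/2$. If $h\equiv y$ on $B(x,R)$, the certifier always accepts. If $\operatorname{err}(x,y)>\tau/2$, it accepts with probability at most $e^{-3/2}<1/3$. If $\operatorname{err}(x,y)\le\tau/2$, strong-robustness gives the conclusion required by soundness. □

### 8.4 Proofs of Corollaries 5.1 and 5.2

**Corollary 5.1.** Take the plurality of $O(\ln(|X|/\delta))$ independent tournaments with $\gamma=1/2$. By Hoeffding's inequality and a union bound over $x'$, with probability at least $1-\delta$ the result equals $y$ on all of $B(x,r)$ whenever $\operatorname{err}(x,y)\le\tau/2$. Now apply Markov's inequality to $\operatorname{err}(x,f_2(x))$. □

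**Corollary 5.2.** If $d(a,b)\le j$, deleting (or masking) at most $j$ positions of each string gives a common string $w$. Therefore
$$\mu_a\ge p^j\mu_w,\qquad\mu_b\ge p^j\mu_w.\tag{8.1}$$
With $j=2r$ we get $\tau_r(\mu)\ge p^{2r}/2$.

For the reverse bound take the confusable strings $0^{2r}$ and $1^{2r}$, padded with masks in the masking case. The test that reads any surviving symbol, and tosses a coin if there is none, has both errors equal to $p^{2r}/2$. So $\tau_r(\mu)=p^{2r}/2$, and Theorem 4.1 gives the first claim.

For majority vote, Eq. (8.1) with $j=r$ shows that label $y$ has probability at least $p^r-\beta$ at $x'$. To see that this is tight, take $x=0^r$, $x'=1^r$ and $y=0$. Let $h$ return a surviving symbol. If none survives, let it return $1$ with probability $\min\{1,\beta/p^r\}$ and $0$ otherwise. Then $\operatorname{err}(x,0)\le\beta$, and label $0$ has probability $\max\{0,p^r-\beta\}$ at $x'$. □

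### 8.5 Proof of Theorem 5.3

**Upper bound in (a).** Keep $\kappa n$ uniformly chosen positions and overwrite the others with the symbol $1$. This noise has reach $R$. The kept set avoids any given $2r$ positions with probability
$$\prod_{i=0}^{2r-1}\Big(1-\frac{\kappa n}{n-i}\Big)\ge(1-2\kappa)^{2r}\ge e^{-8\kappa r}.$$
So $\tau_r(\mu)\ge e^{-8\kappa r}/2$, and Theorem 4.4(b) applies.

**A random pair.** Let $\mu$ have reach $(1-\rho)n$, where $\rho q\ge4$. Choose $x$ uniformly and choose a uniform set $S$ of $j$ positions. Obtain $x'$ by resampling those positions uniformly. The pair $(x,x')$ is exchangeable.

Put $D(z)=d(z,x)-d(z,x')$. Then $D(z)=V-U$, where $U$ and $V$ count the positions of $S$ at which $z$ agrees with $x$ and with $x'$ respectively.

Draw $z\sim\mu_x$. Given $(x,z)$, the count $U$ is hypergeometric with mean at least $\rho j$. Given $(x,z,S)$, the count $V$ is $\mathrm{Bin}(j,1/q)$. Sampling without replacement does not increase the expectation of a convex function of the sum (Hoeffding, 1963). Thus
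$$\mathbb E\,2^{D(z)}\le(1+1/q)^j(1-\rho/2)^j\le e^{-\rho j/4}.\tag{8.2}$$
By exchangeability, the same bound holds for $\mathbb E\,2^{-D(z)}$ when $z\sim\mu_{x'}$.

**Lower bound in (a).** Take the noise from Theorem 4.4(a). Its reach is $R+2r\le(1-\kappa/2)n$. Use $\rho=\kappa/2$ and $j=2r$, so that $x$ and $x'$ are always confusable. By Eq. (8.2),
$$\frac1{6Q}\le\mathbb E\big[\mu_x(D\ge0)+\mu_{x'}(D<0)\big]\le2e^{-\kappa r/4}.$$

**Part (b).** Let $\mu$ be the noise used by the vote. Take $\rho=\kappa$, $j=r$ and $A=\{z:D(z)\ge\kappa r/8\}$. By Eq. (8.2) and $\kappa r\ge16$,
$$\mathbb E\,\mu_{x'}(A^c)\le2^{\kappa r/8}e^{-\kappa r/4}\le e^{-\kappa r/8}<1/7.$$
Hence $\mu_{x'}(A)>1/2$ with probability greater than $5/7$.

For any fixed $x$ and $z$, the Chernoff bound gives
$$\Pr[z\in A]\le\Pr[V\ge\kappa r/8]\le\big(22/(\kappa q)\big)^{\kappa r/8}=:\varepsilon_0.$$
Let $\bar\alpha_x(A)$ be the expected number of queries in $A$ made by $\mathrm{Cert}(x,0)$ on $h\equiv0$. That run does not depend on $x'$, so $\mathbb E\,\bar\alpha_x(A)\le Q\varepsilon_0$.

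Suppose $Q\varepsilon_0<1/6$. Then $\bar\alpha_x(A)<1/3$ with probability greater than $1/2$. So some pair has both $\bar\alpha_x(A)<1/3$ and $\mu_{x'}(A)>1/2$. On $h=\mathbf 1_A$, the certifier accepts $(x,0)$ with probability greater than $1/3$, while the vote at $x'$ is $1$. This contradicts soundness. □

### 8.6 Proof of Theorem 6.1

**Making the noise additive.** Put $\omega=1/(6Q)$ and take $\mu_x$ from Section 8.3. Let $\nu_x$ be its translate by $-x$, a distribution on the compact ball $B(0,R+2r)$. If $\|v\|\le2r$, then $x$ and $x+v$ are confusable. So for every continuous $\phi:\mathbb R^n\to[0,1]$,
$$\int\phi(z)\,d\nu_x(z)+\int(1-\phi(z+v))\,d\nu_{x+v}(z)\ge\omega.$$

Let $v_1,v_2,\dots$ be dense in $B(0,2r)$. Let $Z_m=\sum_{i\le m}K_iv_i$, with the $K_i$ independent and uniform on $\{1,\dots,m\}$. Define the finite mixture $\nu^{(m)}=\mathbb E\,\nu_{Z_m}$. For $i\le m$, the laws of $Z_m$ and $Z_m+v_i$ are within total variation distance $1/m$. Averaging over $x=Z_m$ gives
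$$\int\big[\phi(z)+1-\phi(z+v_i)\big]\,d\nu^{(m)}(z)\ge\omega-1/m.$$

Pass to a weak subsequential limit $\nu^\infty$. It satisfies this inequality with right side $\omega$ for every $v_i$, and by continuity for every $v\in B(0,2r)$. By regularity of Borel measures, the infimum of the left side over continuous $\phi$ is the overlap of $\nu^\infty$ with its translate by $v$.

Let $\nu$ be the image of $\nu^\infty$ under $z\mapsto z/2$. It is supported in $B(0,R/2+r)$ and has overlap at least $\omega$ with each translate by a vector of norm at most $r$.

**Correctness of the rule.** Let $x'=x+v$ with $\|v\|\le r$, and assume $\Pr[h(x+\xi+\zeta)\ne y]\le\beta$. By the overlap bound, there is a measure $\alpha\le\nu$ of mass at least $\omega$ whose translate by $v$ is also at most $\nu$.

For the analysis only, independently mark row $i$ *good* with probability $(d\alpha/d\nu)(\xi_i)$. Mark columns in the same way. Since $N\omega=3$, a good row and a good column both exist except with probability $2e^{-3}$.

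Given that $i$ is the first good row, $v+\xi_i$ has law at most $\nu/\omega$ and is independent of the $\zeta_j$. Each entry of that row therefore differs from $y$ with probability at most $\beta/\omega$. The row contains an error with probability at most $N\beta/\omega=1/12$. The same holds for the first good column.

So with probability at least $1-2e^{-3}-1/6>2/3$, some row and some column are identically $y$. Every constant row meets that column, and the rule outputs $y$.

Finally, let the certifier accept when $\lceil2/\beta\rceil$ independent copies of $x+\xi+\zeta$ all have label $y$. It is complete at radius $R+2r$. It is sound because it accepts with probability at most $e^{-2}$ when the noise error exceeds $\beta$. □

### 8.7 Proof of Theorem 6.2

Set
$$k=\lceil10/\epsilon\rceil,\qquad\ell=kt,\qquad L=k^3t,\qquad b=(k^2+3k)t.$$

**The rule.** Draw $L$ independent groups of positions of $x'$. Each group contains each position independently with probability $1-p^{1/\ell}$. For every set of $\ell$ groups, query $h$ once on the string that keeps exactly the positions in their union.

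For a set $C$ of $L-b$ groups and a label $u$, let $\operatorname{score}(C,u)$ be the fraction of $\ell$-subsets of $C$ whose answer is not $u$. Output the label of a pair with least score. This takes time $2^{O(L)}\operatorname{poly}(n)$.

**The true label has a small score.** Let $x'\in B(x,r)$ and $\operatorname{err}(x,y)\le\beta$. As in Eq. (8.1), deleting or masking a set $P$ of at most $r$ positions of $x'$ gives a string $w$ with $\mu_x\ge e^{-t}\mu_w$. Thus $\operatorname{err}(w,y)\le\beta e^t$.

Call a group *clean* if it avoids $P$. This has probability at least $p^{r/\ell}\ge1-1/k$. The number of other groups has mean and variance at most $k^2t$. By Chebyshev's inequality it exceeds $b$ with probability at most $1/9$.

Condition on which groups are clean, assuming that at least $L-b$ are. Let $C^*$ consist of the first $L-b$ of them. The union of any $\ell$ clean groups keeps each position outside $P$ independently with probability $1-p$, so its query has law $\mu_w$. By Markov's inequality,
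$$\Pr\big[\operatorname{score}(C^*,y)\ge\tfrac12e^{-(1+\epsilon)t}\big]\le2\beta e^{(2+\epsilon)t}\le1/9.$$

**Every other label has a larger score.** Let $u\ne y$ and let $C$ be any set of $L-b$ groups. Then $|C\cap C^*|\ge L-2b$. Every $\ell$-subset of this intersection counts against $(C^*,y)$ or against $(C,u)$. The two scores therefore sum to at least
$$\frac{\binom{L-2b}{\ell}}{\binom{L-b}{\ell}}\ge\exp\Big(-\frac{\ell b}{L-2b-\ell}\Big)=\exp\Big(-t\,\frac{k^2+3k}{k^2-2k-7}\Big)\ge e^{-(1+\epsilon)t}.$$
The last step uses $(5k+7)/(k^2-2k-7)\le8/k\le\epsilon$, valid because $k\ge10/\epsilon\ge10$.

With probability at least $7/9$, then, $(C^*,y)$ has a strictly smaller score than every pair with a different label, and the rule outputs $y$. □
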